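\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Critical Step Size for Stationarity of\\ Constant-step SGD with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a strongly convex objective, stochastic gradient descent with momentum $\beta$ is known to forget its initialization when the step size is at most of order $(1-\beta)^2$. We determine the largest order for which this is true. If the stochastic gradients have a moment of order $p>1$ and the Hessian is $\alpha$-H\"older at the minimizer, geometric moment contraction holds for steps up to order $(1-\beta)^\chi$, where $\chi=2(1+\alpha/\min(p,2))/(1+\alpha)$. For a Lipschitz Hessian and finite variance, $\chi=3/2$. The order is optimal: at a constant multiple of this step, a two-dimensional model has more than one invariant law. The invariance principle for the averaged iterates extends to the enlarged range. We also prove a last-iterate central limit theorem in which $\beta$ may tend to one as the step tends to zero.
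\end{abstract}

\section{Introduction}

Momentum, introduced by \citet{polyak}, is a standard addition to stochastic gradient descent (SGD), and its coefficient $\beta$ is usually taken close to one. With a constant step $\gamma$, the iterates of SGD with momentum (SGDM) keep fluctuating around the minimizer. A statistical description of these fluctuations starts from two properties: the recursion should have a single stationary regime, and trajectories fed with the same data should merge.

\citet[Theorem~3.1]{lzw} obtain both properties from geometric moment contraction (GMC), for strongly convex objectives and gradients with a moment of any order $p>1$. Their condition forces $\gamma=O((1-\beta)^2)$. This is the overdamped range, in which the momentum decays before the iterate can oscillate repeatedly. The noiseless method converges globally for steps of the much larger order $1-\beta$ \citep{ghadimi}. This leaves open where, between the two orders, the stochastic recursion stops forgetting its initial state.

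We answer this question up to constant factors. The critical step has order $(1-\beta)^\chi$, and $\chi$ depends on the moment order and on the regularity of the population Hessian at the minimizer.
\begin{center}
\begin{tabular}{lcc}
\toprule
Hessian at the minimizer & $\chi$ for $p\ge2$ & $\chi$ for $1<p<2$\\
\midrule
No assumption & $2$ & $2$\\
H\"older of order $\alpha\le p$ & $(2+\alpha)/(1+\alpha)$ & $(2+2\alpha/p)/(1+\alpha)$\\
Lipschitz & $3/2$ & $1+1/p$\\
\bottomrule
\end{tabular}
\end{center}
The exponent $3/2$ has a short explanation. The iterate oscillates with frequency of order $\sqrt\gamma$ and amplitude of order $\sqrt{\gamma/(1-\beta)}$, and a Lipschitz Hessian varies by the same amplitude. This variation can separate two trajectories at a rate equal to the product of amplitude and frequency. Damping brings them together at rate $1-\beta$. The two rates agree when $\gamma\asymp(1-\beta)^{3/2}$.

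\subsection{Related work}

GMC and its consequences for dependence go back to \citet{wushao} and \citet{wu05}. \citet{llrw} establish GMC for ordinary SGD, and \citet{lzw}, the work closest to ours, treat momentum. For the stochastic Nesterov method, \citet{wu26} obtains a mean-square condition that is also of order $(1-\beta)^2$, and attributes this order to the choice of metric. He handles general $p$ through powers of an energy, as we do. For heavy ball on quadratics with additive noise, \citet{can} prove convergence to stationarity at accelerated tunings; there the difference of two trajectories is deterministic.

Our contraction proof multiplies a power of the distance by a power of a Lyapunov function. This device is known from \citet{hms} and \citet{qin}; see also \citet{steinsaltz}, and \citet{egz} for Langevin dynamics. What is specific here is the choice of the power and of the offset in the weight, which gives the optimal order in $1-\beta$. The energy we use is a variant of the usual heavy-ball Lyapunov functions \citep{ghadimi}.

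Our counterexample rests on parametric resonance. \citet{banman} show that covariate shift can excite such a resonance in SGDM. In our example the data are i.i.d., and one coordinate of the iterate excites the other, as in the autoparametric systems of mechanics \citep{baxendale,chw}. Deducing a second invariant law from a positive transverse Lyapunov exponent is the method of stochastic persistence \citep{benaim}, used by \citet{czh} for the Lorenz system. Stationary covariances of SGDM on quadratics are computed by \citet{gitman} and \citet{liu}; we use such a formula in Section~\ref{sec:last}.

\subsection{Contributions}

\begin{enumerate}[label=(\roman*)]
\item Under a local H\"older condition on the Hessian, we prove $L^p$ GMC and unique stationarity for $\gamma\le c(1-\beta)^\chi$, with $c$ independent of $\beta$ and of the dimension (Theorem~\ref{thm:main}). Under exactly the assumptions of \citet{lzw}, we enlarge their range by a factor of the order of the condition number as $\beta\to1$ (Proposition~\ref{prop:zero}).
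\item We show that every exponent in the table is optimal. At $\gamma=C(1-\beta)^\chi$, even uniqueness of the invariant law can fail (Theorem~\ref{thm:sharp}).
\item We prove a last-iterate central limit theorem for $\gamma=o((1-\beta)^{3/2})$ and show that this condition cannot be relaxed to $\gamma=O((1-\beta)^{3/2})$ (Section~\ref{sec:last}). The joint limit $\gamma\to0$, $\beta\to1$ was left open by \citet{lzw}.
\end{enumerate}

\subsection{Notations}

The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\|X\|_p=(\E|X|^p)^{1/p}$. Minimum and maximum are $\wedge$ and $\vee$, and $x_-=(-x)\vee0$. Weak convergence is $\Rightarrow$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they do not depend on $\gamma$, $\beta$ or time.

\section{Momentum as an iterated random function}

Let $(x_k)_{k\in\mathbb Z}$ be i.i.d. Let $F:\R^d\to\R$ be the population objective, $G=\nabla F$, and let $g(\theta,x)$ be the stochastic gradient. After a translation, the minimizer is $\theta^\star=0$ and $F(0)=0$. SGDM is the recursion
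\begin{equation}\label{eq:sgdm}
y_k=\beta y_{k-1}-\gamma g(\theta_{k-1},x_k),\qquad \theta_k=\theta_{k-1}+y_k,
\end{equation}
with $0\le\beta<1$ and $\gamma>0$. We write it as $Z_k=\Phi_{x_k}(Z_{k-1})$ for $Z_k=(\theta_k,y_k)$, and $Z_k^z$ is the solution with $Z_0=z$. A stationary solution is causal if $Z_k$ is a fixed measurable function of $(\ldots,x_{k-1},x_k)$.

Put $\delta=1-\beta$, $\eta=\gamma/\delta$ and $q=p\wedge2$. The scales
\[
\tau=\delta\vee\sqrt\gamma,\qquad h=\frac\gamma\tau=\eta\wedge\sqrt\gamma,\qquad
\rho=\frac{\gamma\delta}{\tau^2}=\eta\wedge\delta,\qquad \sigma=h\rho^{-1/q}
\]
let us treat the overdamped and underdamped ranges together. We measure states by
\[
|(\theta,y)|_*^2=|\theta|^2+|y|^2/\tau^2 .
\]
In this norm, $h$ is the size of one gradient step, $\rho$ is the relaxation rate, and $\sigma$ will bound the stationary fluctuations. For $\gamma\le1$,
\begin{equation}\label{eq:scales}
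\tau\le1,\qquad \gamma\vee\rho\le h\le1,\qquad h^2=\eta\rho,\qquad h^q=\rho\sigma^q,\qquad \eta\le\sigma^2 .
\end{equation}

\section{Geometric moment contraction}

We use the definition of \citet{lzw}, restricted to metrics that induce the usual topology.

\begin{definition}[GMC]\label{def:gmc}
The recursion is $L^p$ GMC with factor $r<1$ in a metric $\dist$ inducing the Euclidean topology of $\R^{2d}$ if
\[
\|\dist(\Phi_{x_0}(z),\Phi_{x_0}(z'))\|_p\le r\dist(z,z')\qquad\text{for all }z,z'.
\]
\end{definition}

GMC gives $\dist(Z_k^z,Z_k^{z'})\to0$ in probability, so it allows at most one invariant law. Our first assumption is their Assumption~3.1.

\begin{assumption}[Global conditions]\label{ass:global}
For some $p>1$, $\mu>0$ and $L,M<\infty$, and for all $\theta,\theta'$,
\begin{gather*}
\langle G(\theta)-G(\theta'),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2,\qquad \E g(\theta,x_0)=G(\theta),\\
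\|g(\theta,x_0)-g(\theta',x_0)\|_p\le L|\theta-\theta'|,\qquad \|g(0,x_0)\|_p\le M .
\end{gather*}
\end{assumption}

In particular, $G$ is $L$-Lipschitz. We write $\kappa=L/\mu$.

\begin{assumption}[Regularity at the minimizer]\label{ass:holder}
For some $\alpha\in(0,p]$, $L_A<\infty$ and a symmetric matrix $A$,
\[
|G(\theta)-G(\theta')-A(\theta-\theta')|\le L_A(|\theta|\vee|\theta'|)^\alpha|\theta-\theta'|\qquad\text{for all }\theta,\theta'.
\]
\end{assumption}

Here $A=\nabla^2F(0)$, and its eigenvalues lie in $[\mu,L]$. The left side is always at most $2L|\theta-\theta'|$, so the condition only needs to be checked near the minimizer. It holds if $|\nabla^2F(\theta)-A|=O(|\theta|^\alpha)$ there. Thus $\alpha=1$ is allowed whenever $F$ is $C^3$ near its minimizer, and nothing further is asked of the sample losses. By $\alpha=0$ we mean that Assumption~\ref{ass:holder} is not imposed. Define
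\[
\chi=\chi(q,\alpha)=\frac{2+2\alpha/q}{1+\alpha}.
\]
Then $\chi=2$ for $\alpha=0$, and $1\le2/q<\chi<2$ for $\alpha>0$.

\subsection{Contraction in the underdamped range}

The condition of \citet[Theorem~3.1]{lzw} reads $\beta\eta^2L^2<(1-r_{\rm SGD})(\delta-\beta\eta L)$, where $r_{\rm SGD}\in[1-\mu\eta,1)$ is a contraction factor for SGD with step $\eta$. It implies
\begin{equation}\label{eq:old}
\beta\gamma<\frac{(1-\beta)^2}{\kappa L}.
\end{equation}
Their separate condition for $p=2$ has the same order. Our main result lowers the exponent from $2$ to $\chi$.

\begin{theorem}[$L^p$ GMC up to the critical order]\label{thm:main}
Let Assumptions~\ref{ass:global} and~\ref{ass:holder} hold. There are $c,C>0$, depending only on $(p,\alpha,\mu,L,M,L_A)$, such that the following holds whenever $0\le\beta<1$ and
\begin{equation}\label{eq:step}
0<\gamma\le c(1-\beta)^\chi .
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
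\item The recursion is $L^p$ GMC with factor $r=\exp(-c\rho^2/h)$, in a metric that dominates the Euclidean distance and grows at most linearly.
\item It has exactly one invariant law and one stationary causal solution $Z_k^\circ$, and $\||Z_0^\circ|_*\|_p\le C\sigma$.
\item For every initial state $z$,
\[
\bigl\||Z_k^z-Z_k^\circ|_*\bigr\|_p\le Cr^k(1+|z|_*),\qquad
\limsup_{k\to\infty}\frac1k\log|Z_k^z-Z_k^\circ|\le-c\rho\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

The noise may depend on the state and, for $p<2$, may have infinite variance. For $\gamma\le\delta^2$ we have $\rho^2/h=\eta$, which is the order of the rate found by \citet{lzw}. For larger steps, two trajectories can separate while they are far from the minimizer. The proof in Appendix~\ref{app:gmc} shows that the energy lost during these excursions compensates for the separation.

\subsection{A bound without Hessian regularity}

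Under Assumption~\ref{ass:global} alone, cocoercivity of $G$ removes the factor $\kappa$ from~\eqref{eq:old} when $\beta$ is close to one.

\begin{proposition}\label{prop:zero}
Let Assumption~\ref{ass:global} hold. There is $c_p>0$, depending only on $p$, such that if
\[
\gamma L\le\frac{(1-\beta)^2}{10}\wedge\frac{c_p(1-\beta)}{\kappa^{1/(q-1)}},
\]
then the recursion is $L^p$ GMC with $r^p=1-\mu\eta/8$ in the norm $N(\theta,y)=(|\delta\theta+\beta y|^2+|y|^2)^{1/2}$. It has exactly one invariant law and one stationary causal solution, with a finite $p$th moment.
\end{proposition}

\subsection{Optimality of the exponents}

\begin{theorem}[Several invariant laws at the critical order]\label{thm:sharp}
Fix $p>1$, $0\le\alpha\le p$, $L>4\mu>0$ and $M,L_A>0$. There are $C_*,\delta_0>0$ with the following property. For $0<1-\beta\le\delta_0$ and
\[
\gamma=C_*(1-\beta)^\chi,
\]
some model with $d=2$ and additive noise satisfies the assumptions with these constants and has at least two invariant laws. Moreover:
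\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\alpha>0$ and $p\ge2$, the model does not depend on $\beta$ and its noise is Gaussian. For $\alpha=1$, its objective is real analytic.
\item If $\alpha>0$, $p<2$ and $\chi'<\chi$, there is also a model not depending on $\beta$ that has at least two invariant laws at steps $\gamma=o((1-\beta)^{\chi'})$.
\item If $\alpha=0$ and $\kappa\ge9$, one can take $C_*=C/L$ with an absolute constant $C$.
\end{enumerate}
\end{theorem}

For constants as in the theorem, let $\gamma_{\rm crit}(\beta)$ be the supremum of all $\bar\gamma$ such that every admissible model has a unique invariant law for all $\gamma\le\bar\gamma$. The three results of this section give
\[
\gamma_{\rm crit}(\beta)\asymp(1-\beta)^\chi\qquad(\beta\to1),
\]
and the same holds with $L^p$ GMC in place of uniqueness.

In the examples, the noiseless recursion converges globally. The noise acts on one coordinate, whose frequency is twice that of the other. Appendix~\ref{app:sharp} gives the proof. It also shows that the metric in Theorem~\ref{thm:main} cannot in general be a norm: for the analytic objective in (i), one-step contraction fails in every norm already at $\gamma=C(1-\beta)^2$.

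\section{Averaged SGDM and limit theory}

The dependence bound, the $L^p$ averaging rate and the invariance principle of \citet[Section~4]{lzw} carry over to the enlarged range. Write $\theta_\infty=\E\theta_0^\circ$, and let $\theta_k^{(0)}$ be $\theta_k^\circ$ with $x_0$ replaced by an independent copy.

\begin{corollary}\label{cor:avg}
Fix $(\gamma,\beta)$ as in Theorem~\ref{thm:main} or Proposition~\ref{prop:zero}. Then $\|\theta_k^\circ-\theta_k^{(0)}\|_p=O(r^k)$. From every deterministic initial state,
\[
\Bigl\|\frac1n\sum_{k=1}^n\theta_k-\theta_\infty\Bigr\|_p=O(n^{1/q-1}).
\]
If $p\ge2$, then also
\[
\Bigl(\frac1{\sqrt n}\sum_{k\le nt}(\theta_k-\theta_\infty)\Bigr)_{0\le t\le1}\Rightarrow\Sigma^{1/2}\mathbb B
\quad\text{in }D([0,1],\R^d),
\]
where $\Sigma=\sum_{j\in\mathbb Z}\Cov(\theta_0^\circ,\theta_j^\circ)$ and $\mathbb B$ is a standard Brownian motion.
\end{corollary}

\section{Last-iterate limit theory}\label{sec:last}

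We now fix the model and let $\gamma\to0$, with $\beta\in[0,1)$ depending on $\gamma$. Only the one-point condition
\begin{equation}\label{eq:taylor}
|G(\theta)-A\theta|\le L_A|\theta|^2,\qquad A=A^\top,
\end{equation}
is needed. Under Assumption~\ref{ass:global}, it is equivalent to the local condition of \citet[Assumption~5.1]{lzw}. Choose orthonormal coordinates with $A=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$, and let $S=\Cov(g(0,x_0))$.

\begin{theorem}[Last-iterate CLT with varying momentum]\label{thm:clt}
Let Assumption~\ref{ass:global} hold with $p=2$, and assume~\eqref{eq:taylor}. Fix $\theta_0$ and let $y_0=0$. Suppose that
\[
\frac{\gamma}{(1-\beta)^{3/2}}\to0,\qquad \frac\gamma{(1-\beta)^2}\to\ell\in[0,\infty],\qquad n\rho\ge C_0\log(1/\gamma),
\]
where $C_0$ is a sufficiently large constant depending on the model. Then, with the convention $\infty\cdot0=0$,
\[
\frac{\theta_n}{\sqrt\eta}\Rightarrow\mathcal N(0,\Gamma_\ell),\qquad
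(\Gamma_\ell)_{ij}=\frac{S_{ij}}{\lambda_i+\lambda_j+\ell(\lambda_i-\lambda_j)^2/2}.
\]
\end{theorem}

Fixed momentum corresponds to $\ell=0$, where $A\Gamma_0+\Gamma_0A=S$ gives the covariance of \citet[Theorem~5.1]{lzw}. At $\ell=\infty$, distinct eigenspaces of $A$ become independent, whatever the noise covariance. The exponent $3/2$ is again optimal.

\begin{proposition}\label{prop:cltsharp}
There is a model with $d=2$, an analytic objective and additive Gaussian noise that satisfies Assumption~\ref{ass:global} and~\eqref{eq:taylor} and has the following property. For every sufficiently small fixed $K>0$, along $\gamma=K(1-\beta)^{3/2}\to0$, the law of $\theta_0^\circ/\sqrt\eta$ does not converge to $\mathcal N(0,\Gamma_\infty)$.
\end{proposition}

By Theorem~\ref{thm:main}, the same failure occurs for $\theta_n$ after a long enough burn-in. The proofs for this section and the previous one are in Appendix~\ref{app:limits}.

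\section{Conclusion}

SGDM is guaranteed to forget its initialization up to steps of order $(1-\beta)^\chi$, and no larger order is possible. For smooth objectives and finite variance the order is $(1-\beta)^{3/2}$, which is also where the Gaussian limit of Theorem~\ref{thm:clt} ends.

We have not optimized constants, so at a given $\beta$ the explicit region of \citet{lzw} need not be contained in ours. We also do not claim that the $L^p$ rate $\rho^2/h$ is optimal. The counterexamples use degenerate noise and a resonant Hessian, and we do not determine the critical order when either feature is excluded.

\appendix
\section*{Appendix}

\section{Proofs for geometric moment contraction}\label{app:gmc}

Let $\bar\Phi$ be the update with $G$ in place of $g$. Put $\varepsilon(\theta,x)=g(\theta,x)-G(\theta)$ and $\iota\xi=(\xi,\xi)$, so that $\Phi_x(z)=\bar\Phi(z)-\gamma\iota\varepsilon(\theta,x)$. For $\gamma\le1$ we have $|\gamma\iota\xi|_*\le\sqrt2h|\xi|$. Assumption~\ref{ass:global} gives
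\begin{equation}\label{eq:noise}
\|\varepsilon(\theta,x_0)\|_p\le M+2L|\theta|,\qquad
\|\varepsilon(\theta,x_0)-\varepsilon(\theta',x_0)\|_p\le2L|\theta-\theta'|.
\end{equation}

\subsection{One-step estimates}

\begin{lemma}\label{lem:taylor}
Let $V$ be a function on a Euclidean space with $c_0|z|^2\le V(z)\le C_0|z|^2$ and a $C_0$-Lipschitz gradient. There is $C=C(p,c_0,C_0)$ such that, for every $z$ and every centered $\xi\in L^p$,
\[
\E V(z+\xi)^{p/2}\le V(z)^{p/2}+C\bigl(|z|^{p-q}\|\xi\|_p^q+\|\xi\|_p^p\bigr).
\]
\end{lemma}

\begin{proof}
The function $P=V^{p/2}$ is $C^1$ with $|\nabla P(z)|\le C|z|^{p-1}$. For $z\ne0$, its gradient $\frac p2V^{p/2-1}\nabla V$ is $C|z|^{p-2}$-Lipschitz on the ball of radius $|z|/2$ around $z$. So if $|\xi|<|z|/2$, the remainder $P(z+\xi)-P(z)-\langle\nabla P(z),\xi\rangle$ is at most $C|z|^{p-2}|\xi|^2\le C|z|^{p-q}|\xi|^q$. Otherwise each of its three terms is $O(|\xi|^p)$. Now take expectations.
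\end{proof}

\begin{lemma}[Energy]\label{lem:energy}
Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\gamma\le1$ and $8L\gamma\le\delta$. Then
\[
V(\theta,y)=\tau^{-2}\bigl(|\delta\theta+\beta y|^2+|y|^2+4\gamma F(\theta)\bigr)
\]
satisfies the hypotheses of Lemma~\ref{lem:taylor} in the norm $|\cdot|_*$, and $V(\bar\Phi(z))\le(1-c\rho)V(z)$. The constants depend only on $\mu$ and $L$.
\end{lemma}

\begin{proof}
With $\tilde y=y/\tau$,
\[
V=|(\delta/\tau)\theta+\beta\tilde y|^2+|\tilde y|^2+4(\gamma/\tau^2)F(\theta).
\]
Both $\delta/\tau$ and $\gamma/\tau^2$ are at most one, which gives the upper and Lipschitz bounds. One of them equals one, and $F(\theta)\ge\mu|\theta|^2/2$, which gives the lower bound.

Let $(\theta^+,y^+)=\bar\Phi(z)$ and $G=G(\theta)$. We have
\[
y^+=\beta y-\gamma G,\qquad \delta\theta^++\beta y^+=\delta\theta+\beta y-\gamma G,\qquad
F(\theta^+)\le F(\theta)+\langle G,y^+\rangle+\tfrac L2|y^+|^2 .
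\]
On expanding $V$, the terms in $\langle y,G\rangle$ cancel:
\begin{align*}
\tau^2\bigl(V(\bar\Phi(z))-V(z)\bigr)
&\le-2\gamma\delta\langle\theta,G\rangle-(1-\beta^2)|y|^2-2\gamma^2|G|^2+2\gamma L|y^+|^2\\
&\le-2\mu\gamma\delta|\theta|^2-\tfrac\delta2|y|^2 .
\end{align*}
The second line uses $|y^+|^2\le2|y|^2+2\gamma^2|G|^2$ and $4\gamma L\le\delta/2$. Since $\gamma\delta/\tau^2=\rho\le\delta$, the energy drops by at least $c\rho|z|_*^2$.
\end{proof}

Apply the lemma also to the objective $\frac12\theta^\top A\theta$. Its energy is the square of a Euclidean norm $|\cdot|_Q$, equivalent to $|\cdot|_*$ with constants depending only on $\mu$ and $L$. Its noiseless update is a linear map $T$, and
\begin{equation}\label{eq:T}
|Tz|_Q\le(1-c\rho)|z|_Q .
\end{equation}
Write $P=V^{p/2}$ and $U=U(z,z')=P(z)+P(z')$.

\begin{lemma}\label{lem:onestep}
Under Assumption~\ref{ass:global}, there are $\sigma_0,c_1\in(0,1]$ and $C_1\ge1$ such that, for $\gamma\le1$ and $\sigma\le\sigma_0$,
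\begin{equation}\label{eq:drift}
\E P(\Phi_{x_0}(z))\le(1-c_1\rho)P(z)+\tfrac12C_1\rho\sigma^p .
\end{equation}
If Assumption~\ref{ass:holder} also holds, the constants can be chosen so that
\begin{equation}\label{eq:local}
\E|\Phi_{x_0}(z)-\Phi_{x_0}(z')|_Q^p\le(1-c_1\rho+C_1hw)|z-z'|_Q^p,\qquad w=1\wedge U^{\alpha/p}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\eta\le\sigma^2$, Lemma~\ref{lem:energy} applies when $\sigma_0$ is small. By~\eqref{eq:scales}, $h^q=\rho\sigma^q$ and $h^p\le\rho\sigma^p$. Lemmas~\ref{lem:taylor} and~\ref{lem:energy} and~\eqref{eq:noise} then give
\begin{align*}
\E P(\Phi_{x_0}(z))&\le(1-c\rho)P(z)+C|z|_*^{p-q}h^q(1+|z|_*)^q+Ch^p(1+|z|_*)^p\\
&\le(1-c\rho)P(z)+C\rho\bigl(\sigma^q|z|_*^p+\sigma^q|z|_*^{p-q}+\sigma^p\bigr).
\end{align*}
By Young's inequality, $\sigma^q|z|_*^{p-q}\le\epsilon|z|_*^p+C_\epsilon\sigma^p$. Taking $\epsilon$ and $\sigma_0$ small proves~\eqref{eq:drift}.

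Let $\Delta=z-z'$. Then $\bar\Phi(z)-\bar\Phi(z')=T\Delta-\gamma\iota R$, where $R=G(\theta)-G(\theta')-A(\theta-\theta')$. Assumption~\ref{ass:holder} and the bound $|R|\le2L|\theta-\theta'|$ give $|R|\le Cw|\Delta|_Q$. By~\eqref{eq:T} and $hw\le1$,
\[
|\bar\Phi(z)-\bar\Phi(z')|_Q^p\le(1-c\rho+Chw)^p|\Delta|_Q^p\le(1-c\rho+C'hw)|\Delta|_Q^p .
\]
By Lemma~\ref{lem:taylor} and~\eqref{eq:noise}, the noise adds at most $Ch^q|\Delta|_Q^p=C\rho\sigma^q|\Delta|_Q^p$. This term is absorbed when $\sigma_0$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textit{1. The small parameter.} From the definitions,
\[
\frac{\sigma^\alpha h}{\rho}=
\begin{cases}\eta^{\alpha(1-1/q)},&\gamma\le\delta^2,\\
(\gamma/\delta^\chi)^{(1+\alpha)/2},&\gamma\ge\delta^2.\end{cases}
\]
Since $\chi>1$, we have $\eta\le\gamma/\delta^\chi$. So the constant in~\eqref{eq:step} can be chosen to make $\sigma^\alpha h/\rho$ as small as we wish, uniformly in $\beta$. As $h\ge\rho$, this also gives $\sigma\le\sigma_0$.

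\textit{2. A weighted distance.} Set
\[
s=\frac{c_1\rho}{4C_1h}\le\frac14,\qquad \Lambda=s^{p/\alpha-1}\le1,\qquad
D(z,z')=|z-z'|_Q^{ps}(\Lambda+U)^{1-s}.
\]
H\"older's inequality, Lemma~\ref{lem:onestep} and $1+t\le e^t$ give $\E D(\Phi_{x_0}(z),\Phi_{x_0}(z'))\le e^{\mathcal E}D(z,z')$, where
\[
\mathcal E=-sc_1\rho+\frac{c_1\rho}4w-(1-s)c_1\rho\frac U{\Lambda+U}+\frac{C_1\rho\sigma^p}\Lambda .
\]
Since $\alpha\le p$, we have $U^{\alpha/p}=s(Us^{-p/\alpha})^{\alpha/p}\le s+U/\Lambda$. Therefore
\[
w\le s+\Bigl(1\wedge\frac U\Lambda\Bigr)\le s+\frac{2U}{\Lambda+U}.
\]
After this substitution the coefficient of $U/(\Lambda+U)$ is negative. Hence, by Step~1,
\[
\mathcal E\le-\tfrac34sc_1\rho+C_1s\rho\,(\sigma^\alpha/s)^{p/\alpha}\le-\tfrac12sc_1\rho .
\]
Put $r=\exp(-sc_1\rho/(4p))$, which has the stated form. By iteration,
\begin{equation}\label{eq:D}
\E D(Z_k^z,Z_k^{z'})\le r^{2pk}D(z,z').
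\end{equation}
Now $|z-z'|_Q^p\le CU$, so $|z-z'|_Q^p\le CD(z,z')$. Together with $\Lambda\le1$, this yields
\begin{equation}\label{eq:coupling}
\bigl\||Z_k^z-Z_k^{z'}|_*\bigr\|_p\le Cr^{2k}|z-z'|_*^s(1+|z|_*+|z'|_*)^{1-s}.
\end{equation}

\textit{3. The metric.} Define
\[
\dist(z,z')^p=\sum_{k\ge0}r^{-pk}\,\E|Z_k^z-Z_k^{z'}|_*^p .
\]
Minkowski's inequality gives the triangle inequality, and the term $k=0$ gives $\dist(z,z')\ge|z-z'|$. By~\eqref{eq:coupling}, $\dist$ is finite, grows at most linearly, and induces the Euclidean topology. The Markov property gives
\[
\E\dist(\Phi_{x_0}(z),\Phi_{x_0}(z'))^p=\sum_{k\ge0}r^{-pk}\,\E|Z_{k+1}^z-Z_{k+1}^{z'}|_*^p\le r^p\dist(z,z')^p .
\]

\textit{4. Stationarity and forgetting.} We use backward iteration, as in \citet{wushao}. Let $Z^{[m]}=\Phi_{x_0}\circ\cdots\circ\Phi_{x_{1-m}}(0)$. Conditioning on $x_{-m}$ in~\eqref{eq:coupling} gives $\|Z^{[m+1]}-Z^{[m]}\|_p\le Cr^{2m}$, so $Z^{[m]}$ has an $L^p$ limit $Z_0^\circ$. Its shifts solve~\eqref{eq:sgdm}, because $Z\mapsto\Phi_{x_k}(Z)$ is $L^p$-Lipschitz on random states independent of $x_k$. By~\eqref{eq:drift}, $\E P(Z^{[m]})\le C\sigma^p$, which gives the moment bound in (ii).

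Conditioning on $Z_0^\circ$ in~\eqref{eq:coupling} gives the first bound in (iii). Thus $Z_k^z\Rightarrow Z_0^\circ$ for every $z$, and dominated convergence shows that the invariant law is unique. Any other stationary causal solution has this marginal law. Applying~\eqref{eq:coupling} from time $-k$ and letting $k\to\infty$ shows that it equals $Z^\circ$.

Finally, \eqref{eq:D} gives $\E|Z_k^z-Z_k^\circ|_Q^{ps}=O(e^{-sc_1\rho k/2})$ as $k\to\infty$. By Markov's inequality,
\[
\mathbb P\bigl(|Z_k^z-Z_k^\circ|_Q>e^{-c_1\rho k/(4p)}\bigr)=O(e^{-sc_1\rho k/4}).
\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:zero}}

\begin{proof}
Write $\Delta=z-z'=(\Delta\theta,\Delta y)$, $\bar\Delta=\bar\Phi(z)-\bar\Phi(z')$ and $\bar g=G(\theta)-G(\theta')$. Convexity and smoothness give $|\bar g|^2\le L\langle\Delta\theta,\bar g\rangle$. Hence
\begin{align*}
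N(\bar\Delta)^2-N(\Delta)^2
&=-2\gamma\delta\langle\Delta\theta,\bar g\rangle-4\gamma\beta\langle\Delta y,\bar g\rangle+2\gamma^2|\bar g|^2-(1-\beta^2)|\Delta y|^2\\
&\le-\Bigl(2\gamma\delta-\frac{10\gamma^2L}\delta\Bigr)\langle\Delta\theta,\bar g\rangle-\frac\delta2|\Delta y|^2\\
&\le-\mu\eta\bigl(\delta^2|\Delta\theta|^2+5|\Delta y|^2\bigr)\le-\frac{\mu\eta}2N(\Delta)^2 .
\end{align*}
We have $N(\iota\xi)=\sqrt2|\xi|$ and $\delta|\Delta\theta|\le\sqrt2N(\Delta)$. By~\eqref{eq:noise}, the noise in the difference has $L^p$ size at most $4\eta LN(\Delta)$ in the norm $N$. Lemma~\ref{lem:taylor} in this norm gives
\[
\E N(\Phi_{x_0}(z)-\Phi_{x_0}(z'))^p\le\bigl(1-\mu\eta/4+C_p(\eta L)^q\bigr)N(\Delta)^p .
\]
The step condition implies $(\eta L)^q\le c_p^{q-1}\mu\eta$, which proves the contraction for small $c_p$. Stationarity and uniqueness follow by the backward iteration in Step~4 above.
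\end{proof}

\section{Proof of optimality}\label{app:sharp}

\subsection{The model}

Fix $\alpha>0$. For $\theta=(u,v)\in\R^2$, let
\begin{equation}\label{eq:model}
F(\theta)=2u^2+\frac{v^2}2+\epsilon\Psi(\theta),\qquad
\Psi(\theta)=\frac{uv^2|\theta|^{\alpha-1}}{2(1+|\theta|^2)^{\alpha/2}} .
\end{equation}
The numerator of $\Psi$ is smooth off the origin and homogeneous of degree $2+\alpha$. Hence $\Psi\in C^2$ and $|\nabla^2\Psi(\theta)|\le C_\alpha(1\wedge|\theta|^\alpha)$. Fix $0<\epsilon\le1/(2C_\alpha)$. The eigenvalues of $\nabla^2F$ lie in $[1-C_\alpha\epsilon,4+C_\alpha\epsilon]$, and the inequality in Assumption~\ref{ass:holder} holds with $A=\operatorname{diag}(4,1)$ and $L_A=C_\alpha\epsilon$.

The gradient of $\Psi$ vanishes on $\{v=0\}$. Also $\partial_v\Psi=v\psi(u,v)$, where $\psi(u,v)=\int_0^1\partial_v^2\Psi(u,tv)\,dt$ is bounded and continuous, and
\[
\psi(u,0)=\phi(u)(1+u^2)^{-\alpha/2},\qquad \phi(u)=\operatorname{sgn}(u)|u|^\alpha .
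\]

Let $g(\theta,x)=\nabla F(\theta)+(mx,0)$ with $m>0$. In this appendix $q\in(1,2]$ is a free parameter, and $x_0$ has one of two laws:
\begin{enumerate}[label=(N\arabic*)]
\item $\E e^{itx_0}=e^{-|t|^q}$, where $q=2$ or $\alpha<q$;
\item $x_0=\pm\delta^{-1/q}$ with probability $\delta/2$ each, and $x_0=0$ otherwise.
\end{enumerate}

\begin{proposition}\label{prop:resonance}
Fix $\alpha$, $\epsilon$, $q$ and the noise family. There is $K_0>0$ such that, along any sequence of parameters $(\gamma,\delta,m)$ with
\begin{equation}\label{eq:regime}
\gamma/\delta\to0,\qquad \varsigma:=m\sqrt\gamma\,\delta^{-1/q}\to0,\qquad \varsigma^\alpha\sqrt\gamma/\delta=K_0,
\end{equation}
the recursion eventually has at least two invariant laws.
\end{proposition}

One invariant law lives on the plane where $v$ and its momentum vanish. We show that this plane is unstable, first for the limiting equations and then for the recursion.

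\subsection{Instability of the limiting equations}

\begin{lemma}\label{lem:unstable}
Let $J$ be a nonzero, integrable, rotation-invariant L\'evy process in $\mathbb C$. Suppose that $\Xi=\int_0^\infty e^{-t/2}dJ(t)$ has a finite moment of order $1\vee\alpha$. There is $K>0$ with the following property. Let
\begin{equation}\label{eq:limit}
da=-\tfrac12a\,dt+dJ,\qquad \dot b=-\tfrac12b+K|a|^{\alpha-1}a\,\bar b,
\end{equation}
where $(a(0),b(0))$ is independent of $J$ and $|b(0)|=1$. If the law of $W(t)=a(t)\overline{b(t)}/b(t)$ does not depend on $t$, then $\E\log|b(1)|>0$.
\end{lemma}

\begin{proof}
The equation for $b$ is real-linear, so $b$ never vanishes. Write $W=X+iY=Re^{i\Theta}$. The law of $R=|a(t)|$ does not depend on $t$, and $a(t)\Rightarrow\Xi$. So $R$ has the law of $|\Xi|$. From $\dot b/b=-\frac12+KR^{\alpha-1}W$ we get
\begin{equation}\label{eq:exponent}
\E\log|b(1)|=-\tfrac12+K\,\E[R^\alpha\cos\Theta].
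\end{equation}

The process $\zeta=\bar b/b$ satisfies $\dot\zeta=-2iKR^{\alpha-1}Y\zeta$. The product rule for $W=a\zeta$ gives
\begin{equation}\label{eq:X}
X(t)=e^{-t/2}X(0)+\re I(t)+2K\int_0^te^{-(t-s)/2}R(s)^{\alpha+1}\sin^2\Theta(s)\,ds,
\end{equation}
where $I(t)=\int_0^te^{-(t-s)/2}\zeta(s)\,dJ(s)$. The process $\zeta$ is continuous, adapted and of modulus one, and the increments of $J$ are independent and rotation invariant. So the left-endpoint Riemann sums of $I(t)$ have the same law as with $\zeta\equiv1$. It follows that $I(t)$ is centered and $I(t)\Rightarrow\Xi$.

We use~\eqref{eq:X} twice. Taking expectations gives
\[
4K\,\E[R^{\alpha+1}\sin^2\Theta]=\E X\le\E|\Xi| .
\]
Dropping the nonnegative integral and letting $t\to\infty$ shows that $X$ stochastically dominates the symmetric variable $\re\Xi$. Hence $2\E X_-^\alpha\le\E|\re\Xi|^\alpha$.

For $t\in[-1,1]$,
\[
t\ge1-2t_-^\alpha-2(1\vee\alpha)(1-t^2).
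\]
For $t\ge0$ this follows from $1-t\le1-t^2$, and for $t<0$ from $1-|t|^\alpha\le(1\vee\alpha)(1-|t|)$. Apply it to $t=\cos\Theta$ and multiply by $R^\alpha$. Since $R^\alpha\sin^2\Theta\le(R^{\alpha+1}\sin^2\Theta)^{\alpha/(1+\alpha)}$, Jensen's inequality gives
\[
\E[R^\alpha\cos\Theta]\ge\E|\Xi|^\alpha-\E|\re\Xi|^\alpha-2(1\vee\alpha)\Bigl(\frac{\E|\Xi|}{4K}\Bigr)^{\alpha/(1+\alpha)} .
\]
The variable $\Xi$ is rotation invariant and not identically zero, so $\E|\Xi|^\alpha>\E|\re\Xi|^\alpha$. Thus~\eqref{eq:exponent} is positive once $K$ exceeds a constant depending only on $\alpha$ and the law of $J$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:resonance}}

\begin{proof}
\textit{1. Complex coordinates.} By~\eqref{eq:regime}, $\delta^2\ll\gamma\ll\delta$, and so $\delta\to0$. For $\lambda\in\{1,4\}$, the roots of $z^2-(1+\beta-\gamma\lambda)z+\beta$ are $\sqrt\beta e^{\pm i\omega_\lambda}$, where $4\sqrt\beta\sin^2(\omega_\lambda/2)=\gamma\lambda-(1-\sqrt\beta)^2$. Consequently
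\begin{equation}\label{eq:freq}
\omega_\lambda=\sqrt{\gamma\lambda}\,\bigl(1+O(\delta+\gamma+\delta^2/\gamma)\bigr)=\sqrt{\gamma\lambda}+o(\delta).
\end{equation}
Put $\omega=\omega_4$, so that $\omega_1=\omega/2+o(\delta)$. Since $\delta\ll\omega\to0$, every continuous $2\pi$-periodic function $f$ satisfies
\begin{equation}\label{eq:equi}
\delta\sum_{0\le k<t/\delta}f(k\omega)\to\frac t{2\pi}\int_0^{2\pi}f .
\end{equation}
This is immediate for trigonometric polynomials and extends by density.

Suppose a real sequence satisfies $w_k=(1+\beta-\gamma\lambda)w_{k-1}-\beta w_{k-2}-\gamma f_k$. Define
\[
\hat w_k=\frac{e^{i\omega_\lambda}w_k-\sqrt\beta\,w_{k-1}}{i\sin\omega_\lambda}.
\]
Direct substitution gives
\begin{equation}\label{eq:complex}
\re\hat w_k=w_k,\qquad \hat w_k=e^{i\omega_\lambda}\Bigl(\sqrt\beta\,\hat w_{k-1}+\frac{i\gamma f_k}{\sin\omega_\lambda}\Bigr).
\end{equation}
For the second coordinate of SGDM, $\lambda=1$ and $f_k=\epsilon\psi(\theta_{k-1})v_{k-1}$. Thus $\hat v_k=B(\theta_{k-1})\hat v_{k-1}$, where
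\[
B(\theta)\xi=e^{i\omega_1}\Bigl(\sqrt\beta\,\xi+\frac{i\epsilon\gamma\psi(\theta)}{\sin\omega_1}\re\xi\Bigr).
\]
The real-linear map $B(\theta)$ has determinant $\beta$ and is bounded and continuous in $\theta$. The plane $\{\hat v=0\}$ is invariant. On it, $u_k$ is a stable linear autoregression with $\lambda=4$ and $f_k=mx_k$. This gives an invariant law $\pi_0$.

\textit{2. A consequence of uniqueness.} Suppose that, along a subsequence, $\pi_0$ is the only invariant law. Fix one term of this subsequence, late enough for Lemma~\ref{lem:energy} to apply. By that lemma, $\sqrt V$ is Lipschitz and is contracted by $\bar\Phi$. The noise is additive and integrable, so $\sup_k\E|Z_k^z|<\infty$ for every $z$.

Consider the Feller chain $(Z_k,e_k)$ on $\R^4\times S^1$, where $e_k=B(\theta_{k-1})e_{k-1}/|B(\theta_{k-1})e_{k-1}|$. Start it at a point with $\hat v_0=e_0=1$, so that $e_k=\hat v_k/|\hat v_k|$. The Ces\`aro means of its laws are tight. A limit point $\nu$ is invariant, so its first marginal is $\pi_0$. The function $\log|B(\theta)e|$ is bounded and continuous, and its sum along the chain telescopes. Therefore
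\[
\int\log|B(\theta)e|\,d\nu\le\limsup_{n\to\infty}\frac1n\E\log|\hat v_n|\le0 .
\]

From now on, run the extended chain from $\nu$. Then $\theta_k=(u_k,0)$. Put $\xi_k=B(\theta_{k-1})\cdots B(\theta_0)e_0$, so that $e_k=\xi_k/|\xi_k|$. By stationarity,
\begin{equation}\label{eq:nonpositive}
\E\log|\xi_n|\le0\qquad\text{for every }n .
\end{equation}

\textit{3. Rotating frame.} Let $\varsigma'=m\gamma\delta^{-1/q}/\sin\omega$, so that $\varsigma'/\varsigma\to1/2$. Define
\[
a_k=ie^{-ik\omega}\hat u_k/\varsigma',\qquad b_k=e^{-ik\omega/2}\xi_k .
\]
Then $u_k=\varsigma'\im(e^{ik\omega}a_k)$, and the sequence $a_k\bar b_k/b_k=i\hat u_k\bar e_k/(\varsigma'e_k)$ is stationary. By~\eqref{eq:complex},
\begin{align}
a_{k+1}&=\sqrt\beta\,a_k-e^{-ik\omega}\delta^{1/q}x_{k+1},\label{eq:a}\\
b_{k+1}&=e^{i(\omega_1-\omega/2)}\Bigl(\sqrt\beta\,b_k+\frac{i\epsilon\gamma\psi(u_k,0)}{2\sin\omega_1}\bigl(b_k+e^{-ik\omega}\bar b_k\bigr)\Bigr).\label{eq:b}
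\end{align}
The variable $a_k$ is distributed as a sum of independent terms $\delta^{1/q}x_{k-j}$, $j\ge0$, with coefficients of modulus $\beta^{j/2}$. Hence it is bounded in $L^{p'}$ for some $p'>1\vee\alpha$, uniformly in $k$ and along the sequence. This follows from stable scaling under (N1) and from Rosenthal's inequality under (N2).

\textit{4. The limit of $a$.} Let $J^\delta(t)=-\sum_{1\le k\le t/\delta}e^{-i(k-1)\omega}\delta^{1/q}x_k$. Locally uniformly in $t$,
\[
\E e^{it\delta^{1/q}x_0}=1-\delta\Upsilon(t)+O(\delta^2),
\]
where $\Upsilon(t)=|t|^q$ under (N1) and $\Upsilon(t)=1-\cos t$ under (N2). By~\eqref{eq:equi}, the finite-dimensional laws of $J^\delta$ converge to those of the rotation-invariant L\'evy process $J$ with exponent $\xi\mapsto\frac1{2\pi}\int_0^{2\pi}\Upsilon(|\xi|\cos s)\,ds$. The increments of $J^\delta$ are independent, and an increment over a time $t\le1$ has $L^1$ norm at most $C(t+\delta)^{1/q}$. Aldous' criterion then gives convergence in the Skorokhod space.

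The process $J$ is $q$-stable, or compound Poisson with jumps of modulus one. In both cases it satisfies the hypotheses of Lemma~\ref{lem:unstable}, and its law does not depend on $K_0$. With $K$ from that lemma, we define $K_0$ by
\[
K=2^{-1-\alpha}\epsilon k_\alpha K_0,\qquad k_\alpha=\frac1{2\pi}\int_0^{2\pi}|\sin s|^{1+\alpha}ds .
\]

Pass to a further subsequence and use Skorokhod's representation. We may assume that $(a_0,b_0,J^\delta)\to(a(0),b(0),J)$ almost surely, with $(a(0),b(0))$ independent of $J$. Summation by parts in~\eqref{eq:a} gives
\[
a_k=\beta^{k/2}a_0+J^\delta(k\delta)-(1-\sqrt\beta)\sum_{0\le j<k}\beta^{(k-1-j)/2}J^\delta(j\delta).
\]
So $a_{\lfloor t/\delta\rfloor}$ is almost surely bounded on compact time intervals, uniformly along the sequence. At every continuity point of $J$, it converges to the solution $a(t)$ of the first equation in~\eqref{eq:limit}.

\textit{5. The limit of $b$.} We argue pathwise on a compact time interval. By~\eqref{eq:regime} and~\eqref{eq:freq}, equation~\eqref{eq:b} reads $b_{k+1}=b_k+\delta\mathsf N_kb_k$, where, uniformly in $k$,
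\[
\mathsf N_kb=-\frac b2+\frac{iK}{k_\alpha}\,\phi\bigl(\im(e^{ik\omega}a_k)\bigr)\bigl(b+e^{-ik\omega}\bar b\bigr)+o(|b|).
\]
For fixed $a\in\mathbb C$,
\[
\int_0^{2\pi}\phi(\im(e^{is}a))\,ds=0,\qquad
\frac1{2\pi}\int_0^{2\pi}\phi(\im(e^{is}a))\,ie^{-is}\,ds=k_\alpha|a|^{\alpha-1}a .
\]
The function $\phi$ is uniformly continuous on bounded sets, and $a_{\lfloor t/\delta\rfloor}\to a(t)$ boundedly for almost every $t$. Approximate $a(\cdot)$ by step functions and apply~\eqref{eq:equi}. This gives
\[
\delta\sum_{0\le k<t/\delta}\mathsf N_k\to\int_0^t\mathsf N(s)\,ds,\qquad
\mathsf N(s)b=-\frac b2+K|a(s)|^{\alpha-1}a(s)\bar b .
\]
The maps $\mathsf N_k$ are uniformly bounded, so the linear interpolations of $k\delta\mapsto b_k$ are bounded and uniformly Lipschitz. By the last display and another step-function approximation, each of their uniform limit points solves $\dot b=\mathsf Nb$. This equation has a unique solution, so $b_{\lfloor t/\delta\rfloor}\to b(t)$, where $(a,b)$ solves~\eqref{eq:limit}.

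\textit{6. Contradiction.} Each fixed $t$ is almost surely a continuity point of $J$. Since $a_k\bar b_k/b_k$ is stationary, the law of $W(t)$ does not depend on $t$. Lemma~\ref{lem:unstable} gives $\E\log|b(1)|>0$.

The second term in the parentheses in~\eqref{eq:b} has modulus at most $C(\sqrt\gamma\wedge\delta|a_k|^\alpha)|b_k|$. Hence, for $n=\lfloor1/\delta\rfloor$,
\[
\bigl|\log|b_n|\bigr|\le C\delta\sum_{0\le k<n}(1+|a_k|^\alpha).
\]
The right side is bounded in $L^{p'/\alpha}$, and $p'/\alpha>1$. By uniform integrability, $\E\log|\xi_n|=\E\log|b_n|\to\E\log|b(1)|>0$. This contradicts~\eqref{eq:nonpositive}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Multiplying $g$ by $\lambda_0$ and dividing $\gamma$ by $\lambda_0$ leaves the recursion unchanged. Choose $\lambda_0\in(\mu,L/4)$. For small $\epsilon$, the objective $\lambda_0F$ is admissible for the prescribed $\mu$, $L$ and $L_A$. It therefore suffices to work with~\eqref{eq:model}.

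Let $\alpha>0$. For $p\ge2$, use (N1) with $q=2$. For $p<2$, use (N2) with $q=p$, so that $\|x_0\|_p=1$. Fix $m$ with $\lambda_0m\|x_0\|_p\le M$. Take $\gamma=C\delta^{\chi(q,\alpha)}$, where $m^\alpha C^{(1+\alpha)/2}=K_0$. Since $\chi>2/q\ge1$, condition~\eqref{eq:regime} holds along every sequence $\delta\to0$. Proposition~\ref{prop:resonance} gives the main claim and (i). For (ii), repeat the argument with (N1) and an index $q\in(p,2)$ so close to $p$ that $\chi(q,\alpha)>\chi'$.

For the class $\alpha=0$, use the objective~\eqref{eq:model} with exponent one and Gaussian noise. For an integer $j\ge2$, put $\gamma=j\delta^2$ and $m=K_0/(j\sqrt\delta)$. Then $\varsigma=K_0/\sqrt j$ and $\varsigma\sqrt\gamma/\delta=K_0$. We claim that, for some $j$, uniqueness fails for all $\delta\le j^{-2}$. Otherwise we could choose $\delta_j\le j^{-2}$ with a unique invariant law for each $j$. This sequence satisfies~\eqref{eq:regime}, contradicting Proposition~\ref{prop:resonance}.

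The change of variables $\theta\mapsto\theta/t$ replaces $F$ by $F(t\,\cdot)/t^2$ and $m$ by $m/t$. It preserves the bounds on the Hessian, and for large $t$ it meets the prescribed $M$. This proves the claim for $\alpha=0$. If $\kappa\ge9$, we may take $\epsilon=1/(2C_\alpha)$ and $\lambda_0=2L/9$. Then $j$ is an absolute constant, which gives (iii).
\end{proof}

Additive noise cancels in $\Phi_x(z)-\Phi_x(z')$. One-step contraction in a norm at one noise level would therefore hold at every level $m$, and would imply uniqueness. For the analytic objective at $\gamma=j\delta^2$ and $\delta\le j^{-2}$, no such norm exists. This proves the assertion made after Theorem~\ref{thm:sharp}.

\section{Proofs of the limit theorems}\label{app:limits}

\subsection{Proof of Corollary~\ref{cor:avg}}

\begin{proof}
We follow \citet[Appendix~B]{lzw}. Constants here may depend on $(\gamma,\beta)$. By~\eqref{eq:coupling} or Proposition~\ref{prop:zero}, two trajectories whose initial states are in $L^p$ and independent of the future innovations differ by $O(r^k)$ in $L^p$. This gives the dependence bound. It also gives $\sum_k\|\theta_k-\theta_k^\circ\|_p<\infty$, so it suffices to treat the stationary process.

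Let $X_k=\theta_k^\circ-\theta_\infty$, and let $\mathcal F_k$ be generated by $(x_j)_{j\le k}$. Coupling with an independent stationary initial state gives $\|\E[X_k\mid\mathcal F_0]\|_p=O(r^k)$. Thus $Y_k=\sum_{j\ge1}\E[X_{k+j}\mid\mathcal F_k]$ converges in $L^p$, and $X_k+Y_k-Y_{k-1}$ is a stationary ergodic martingale difference sequence. Burkholder's inequality gives the $L^p$ rate. For $p\ge2$ we have $\max_{k\le n}|Y_k|=o_{\mathbb P}(\sqrt n)$, and the martingale functional CLT applies. The autocovariances decay geometrically, so the limiting covariance is $\Sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
\textit{1. Linearization.} Here $\sigma^2=\eta\to0$. Let $H_j\xi$ be the $\theta$ component of $\gamma T^j\iota\xi$. By~\eqref{eq:T} and~\eqref{eq:scales},
\begin{equation}\label{eq:H}
|H_j|\le Che^{-c\rho j},\qquad \sum_j|H_j|\le Ch/\rho,\qquad \sum_j|H_j|^2\le C\eta .
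\end{equation}
Put $n_0=\lfloor n/2\rfloor$. By~\eqref{eq:drift} and the burn-in condition, $\E|Z_k|_*^2\le C\eta$ for $k\ge n_0$. In particular, $T^{n-n_0}Z_{n_0}$ is $o(\sqrt\eta)$ in $L^2$. Up to this term,
\[
\theta_n=-\sum_{k=n_0+1}^nH_{n-k}\bigl(g(0,x_k)+R_k+R_k'\bigr),
\]
where $R_k=G(\theta_{k-1})-A\theta_{k-1}$ and $R_k'=\varepsilon(\theta_{k-1},x_k)-\varepsilon(0,x_k)$.

The $R_k'$ are martingale differences with $\E|R_k'|^2\le C\eta$, so they contribute $O(\eta)$ in $L^2$. By~\eqref{eq:taylor}, the $R_k$ contribute $O(\eta h/\rho)$ in $L^1$. This is $o(\sqrt\eta)$, because $\sqrt\eta\,h/\rho=\sqrt\eta\vee(\gamma/\delta^{3/2})\to0$.

The remaining sum has independent terms. After division by $\sqrt\eta$, its coefficients have bounded sum of squares and maximum $O(\sqrt\rho)\to0$. The Lindeberg condition therefore holds. By~\eqref{eq:H}, its covariance differs by $o(\eta)$ from the stationary covariance of the linear recursion.

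\textit{2. The covariance.} Let $(w_k^i)$ be coordinate $i$ of the stationary linear recursion, and put $t_i=1+\beta-\gamma\lambda_i$. Write $\mathsf C=\E w_k^iw_k^j$, $\mathsf C_+=\E w_k^iw_{k-1}^j$ and $\mathsf C_-=\E w_{k-1}^iw_k^j$. Then
\begin{gather*}
\mathsf C_+=t_i\mathsf C-\beta\mathsf C_-,\qquad \mathsf C_-=t_j\mathsf C-\beta\mathsf C_+,\\
\mathsf C=(t_it_j+\beta^2)\mathsf C-\beta(t_i\mathsf C_++t_j\mathsf C_-)+\gamma^2S_{ij}.
\end{gather*}
Solving these equations gives
\[
\frac{\mathsf C}\eta=S_{ij}\Bigl(\lambda_i+\lambda_j-\frac{\gamma\lambda_i\lambda_j}{1+\beta}+\frac\beta{1+\beta}\,\frac\gamma{\delta^2}(\lambda_i-\lambda_j)^2\Bigr)^{-1}.
\]
If $\ell>0$, then $\beta\to1$. So in all cases the limit is $(\Gamma_\ell)_{ij}$. The Lindeberg--Feller theorem completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cltsharp}}

\begin{proof}
Take~\eqref{eq:model} with $\alpha=1$, and let $g(\theta,x)=\nabla F(\theta)+(0,x)$ with standard normal $x_0$. Then $\ell=\infty$ and $(\Gamma_\infty)_{11}=0$. Below, $c$ and $C$ do not depend on $K$. For small $K$, Theorem~\ref{thm:main} with $p=8$ gives a stationary solution $\theta_k^\circ=(u_k,v_k)$ with $\|\theta_k^\circ\|_8\le C\sqrt\eta$. It satisfies
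\[
\theta_k^\circ=(0,w_k)-\epsilon\sum_{j\ge0}H_j\nabla\Psi(\theta_{k-1-j}^\circ),\qquad w_k=-\sum_{j\ge0}H_j^{(1)}x_{k-j}.
\]
Here $H_j=\operatorname{diag}(H_j^{(4)},H_j^{(1)})$ and $H_j^{(\lambda)}=\gamma\beta^{j/2}\sin((j+1)\omega_\lambda)/\sin\omega_\lambda$.

For small $\delta$, \eqref{eq:H} gives $\sum_j|H_j|\le CK/\sqrt\eta$. Since $|\nabla\Psi(\theta)|\le C|\theta|^2$, we get $\|v_k-w_k\|_4\le CK\sqrt\eta$. Also $\partial_u\Psi=v^2/2+O(|\theta|^4)$. Hence
\[
\Bigl\|u_0+\frac\epsilon2\mathcal Q\Bigr\|_2\le CK(K+\eta)\sqrt\eta,\qquad
\mathcal Q=\sum_{j\ge0}H_j^{(4)}w_{-1-j}^2 .
\]
Summing geometric series gives $\E w_0w_j=\frac\eta2\beta^{|j|/2}(\cos(j\omega_1)+o(1))$, uniformly in $j$. By~\eqref{eq:freq}, $2\omega_1=\omega_4+o(\delta)$. The mean of $\sin x\sin y\cos^2((x-y)/2)$ over the torus is $1/8$. Since $w$ is Gaussian, the averaging in~\eqref{eq:equi}, applied in each index, gives
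\begin{align*}
\operatorname{Var}\mathcal Q&=2\sum_{i,j\ge0}H_i^{(4)}H_j^{(4)}(\E w_iw_j)^2\\
&\sim\frac{\gamma\eta^2}{64\delta^2}\int_0^\infty\!\!\int_0^\infty e^{-(s+t)/2-|s-t|}\,ds\,dt=\frac{K^2\eta}{48}.
\end{align*}
Thus $\liminf\|u_0\|_2/\sqrt\eta\ge cK-CK^2>0$ for small $K$. As $u_0/\sqrt\eta$ is bounded in $L^8$, it cannot tend to zero in probability.
\end{proof}

\end{document}
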